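# Independent shifts limit information transfer in fast multitask Bayesian cubature, with sharp rates for Sobol' points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask Gaussian processes (MTGPs) allow a cheap simulator to assist in integrating an expensive one. The fast MTGPs of Sorokin, Robbe, Liu, Mak, and Hickernell sample each task on its own digital shift of one digital sequence, with different shifts intended to let information pass between tasks. We ask how much of this information reaches the integrals. Suppose the target task has $n$ points, the largest task has $Jn$ points, and the single-task cubature variance is of order $n^{-2\alpha}$, with $\alpha\ge1$. Up to logarithmic factors, a common shift multiplies the shared part of the variance by $J^{-2\alpha}$. We prove that under independent shifts, in any dimension $d\ge2$, the best factor over all digital sequences is $J^{-\alpha}$. Sobol' sequences do far worse. For Walsh kernels, arbitrary direction numbers, and $2\le J\le n$, the fraction of variance removed has exact order $(\log J/\log n)^{d-1}$. Multitask cubature therefore reduces asymptotically to the sample mean whenever $J=n^{o(1)}$, however strongly the tasks are correlated. The cause is the Frobenius map in characteristic two. For the two-dimensional Sobol' sequence we also determine the rate for all $n$ and $J$.

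## 1. Introduction

Computer experiments often come in families, such as one solver run at several resolutions. A frequent goal is the mean output of the most expensive member. Multitask Bayesian cubature estimates this mean from all available runs by placing a joint Gaussian process prior on the family [19]. One hopes that many runs of a cheap, correlated task will remove most of the error on the expensive task.

Sorokin, Robbe, Liu, Mak, and Hickernell [17] recently made this approach practical for large samples. They pair a digitally-shift-invariant (DSI) kernel with initial segments of one digital sequence, and allow each task its own sample size and its own digital shift. Identical noise-free designs give no transfer under a product kernel [2], and their experiments draw a separate random shift for each task. They analyze the cost of the resulting cubature rule and study its accuracy numerically. This leaves a basic question: *what do the separate shifts do to the accuracy of the integrals?*

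We know of no earlier result that answers it. The convergence rates for multi-output Bayesian quadrature in [19] assume that all tasks share one point set. Control variate and multilevel quasi-Monte Carlo methods [8, 9, 16] evaluate the functions being compared at common points; see also the recent multifidelity work [21]. The bounds for co-kriging on different designs in [5] concern pointwise prediction with radial kernels. In function approximation, a single lattice attains only half of the optimal rate [3], and additional shifts are a remedy for this aliasing [4, 7].

For multitask integrals we find that independent shifts have the opposite effect. Table 1 summarizes the results. Theorem 3.3 shows that the best digital sequence retains the square root of the available variance reduction. Our main result, Theorem 3.6, gives the exact order of the much smaller reduction achieved by Sobol' points. Theorem 3.8 covers all sample sizes in two dimensions, where the rate depends on the position of $\log_2J$ between consecutive powers of two.

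| shifts | sequence | remaining fraction $\varepsilon$ |
|---|---|---|
| common | Sobol' | $J^{-2\alpha}$, up to logarithms |
| independent | best possible | $J^{-\alpha}$, up to logarithms |
| independent | Sobol', $2\le J\le n$ | $1-\Theta\big((\log J/\log n)^{d-1}\big)$ |

*Table 1. Two tasks with correlation $\rho$, sample sizes $Jn$ and $n$, and a Walsh kernel of order $\alpha$ in dimension $d\ge2$. The mean squared error on the smaller task is $1-\rho^2+\rho^2\varepsilon$ times that of its sample mean. The second row ranges over sequences with the optimal single-task rate, up to logarithms.*

## 2. Background & Preliminaries

### 2.1. Digital Sequences and DSI Kernels

We treat points of $[0,1)^d$ as $d$-tuples of binary digit sequences, so that digitwise addition $\oplus$ is a group operation. Frequencies $k\in\mathbb N_0^d$ form an $\mathbb F_2$-vector space under the same operation. If $k_j=\sum_{i\ge1}\mathsf k_{ji}2^{i-1}$ and $x_j=\sum_{i\ge1}\mathsf x_{ji}2^{-i}$, the Walsh function is $\mathrm{wal}_k(x)=(-1)^{\sum_{j,i}\mathsf k_{ji}\mathsf x_{ji}}$. We write $|k|$ for the sum of the binary lengths of $k_1,\dots,k_d$, where $0$ has length zero.

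A digital sequence is specified by linearly independent columns $g_0,g_1,\ldots\in[0,1)^d$. Its first $2^m$ points form the span $P_m$ of $g_0,\dots,g_{m-1}$. The dual net
$$L_m=\{k:\mathrm{wal}_k=1\text{ on }P_m\}$$
has codimension $m$, and $L_{m+1}\subset L_m$.

We consider DSI kernels $Q(x,x')=\sum_k\lambda_k\mathrm{wal}_k(x\oplus x')$ of the following two kinds. Constants implied by $\lesssim$ and $\asymp$ may depend on $d$, the kernel, and the sequence. They never depend on the sample sizes, the number of tasks, or the task correlations.

**Condition 2.1 (Kernel of order $\alpha$).** We have $\alpha\ge1$, and there is a function $\omega:\mathbb N_0^d\to\mathbb N_0$ with
$$\lambda_k\asymp4^{-\alpha\omega(k)},\qquad\omega(k)\le|k|,\qquad\#\{k:\omega(k)\le h\}\lesssim2^h(h+1)^{d-1}.$$

**Condition 2.2 (Walsh kernel).** Condition 2.1 holds with $\omega(k)=|k|$.

Condition 2.2 covers the Walsh spaces of [6] with arbitrary positive product weights. In particular, it covers the order-one kernel in [17, Section 2.2.2], with $\alpha=1$.

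The full adaptive-smoothness kernel of [16, 17] satisfies Condition 2.1 with $\alpha=1$. To see this, let $s_\nu(k_j)$ be the sum of the positions of the (at most) $\nu$ leading nonzero digits of $k_j$. The univariate coefficients of that kernel are positive combinations of $4^{-s_1}$, $2^{-s_2}$, $2^{-s_3}$, and $2^{-s_4}$ [1, 6], so they are comparable to $2^{-s_2}$. There are $O(2^{i/2})$ integers with $s_2=i$, and we may take $\omega(k)=\lceil\frac12\sum_js_2(k_j)\rceil$.

### 2.2. Multitask Bayesian Cubature

We use the noise-free setting of [17]. The tasks $f_1,\dots,f_T$ are jointly Gaussian, with unknown constant means and
$$\mathrm{Cov}[f_t(x),f_{t'}(x')]=R_{tt'}Q(x,x').$$
The covariance is known. After rescaling the tasks, $R$ is a positive definite correlation matrix. Task $t$ is observed on $\mathcal D_t=P_{m_t}\oplus\Delta_t$, which has $n_t=2^{m_t}$ points, and $n_1\ge\dots\ge n_T$.

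The cubature estimate $\widehat\mu_t$ of $\mu_t=\int f_t$ equals the maximum likelihood estimate of the $t$-th constant mean [17, Section 3.5]. Call a rule $\sum_{t'}\int f_{t'}\,\mathrm dw_{t'}$ *admissible* if each $w_{t'}$ is a signed measure on $\mathcal D_{t'}$ of total mass $\delta_{tt'}$. Put $\widehat w_{t'}(k)=\int\mathrm{wal}_k\,\mathrm dw_{t'}$ and $\widehat w(k)=(\widehat w_{t'}(k))_{t'=1}^T$. As an estimate of $\mu_t$, an admissible rule has mean squared error
$$\sum_{k\ne0}\lambda_k\,\widehat w(k)^\intercal R\,\widehat w(k).\tag{2.1}$$
Its variance is (2.1) plus $\lambda_0$. By the Gauss–Markov theorem, the mean squared error $S_t$ of $\widehat\mu_t$ is therefore the minimum of (2.1) over admissible rules. Our lower bounds on $S_t$ thus also apply to admissible weights computed from any other kernel.

From now on we fix a target task $t\ge2$ and write
$$m=m_t,\qquad r=m_1-m_t,\qquad n=2^m,\qquad J=2^r.$$
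The sample mean $\bar y_t$, which is also the single-task Bayesian cubature rule, has mean squared error
$$V_m=\sum_{k\in L_m\setminus\{0\}}\lambda_k.$$
Let $\rho_1=R_{1t}$, and let $\rho=(1-1/(R^{-1})_{tt})^{1/2}$ be the multiple correlation of task $t$ with the other tasks. The symbol $\mathbb E$ denotes expectation over independent uniform shifts $\Delta_1,\dots,\Delta_T$.

## 3. Information Transfer under Independent Shifts

We first express the variance reduction in terms of the two dual nets $L_{m+r}\subset L_m$. We then treat arbitrary digital sequences, followed by Sobol' sequences, and finish with the required sample sizes.

### 3.1. Reduction to Collisions in the Dual Net

Define
$$W=\min\sum_{k\ne0}\lambda_k\Big(\mathbf 1_{L_m}(k)\,\mathrm{wal}_k(\Delta_t)-\sum_{t'\ne t}\widehat w_{t'}(k)\Big)^2,\tag{3.1}$$
where each $w_{t'}$ ranges over signed measures of mass zero on $P_{m+r}\oplus\Delta_{t'}$. Let $W_1$ be the same minimum when only $w_1$ may be nonzero. Then $W\le W_1\le V_m$. These quantities measure how well the other designs predict the error of the sample mean on $\mathcal D_t$.

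**Lemma 3.1 (Separating the correlations).** For all shifts,
$$(1-\rho^2)V_m+\rho^2W\ \le\ S_t\ \le\ (1-\rho_1^2)V_m+\rho_1^2W_1.$$
For $T=2$ the two bounds coincide.

*Proof.* For the upper bound, take $w_t$ uniform, let $w_1$ be $-\rho_1$ times the minimizer for $W_1$, and set the remaining measures to zero in (2.1).

For the lower bound, enlarge $\mathcal D_{t'}$ to $P_{m+r}\oplus\Delta_{t'}$ for each $t'\ne t$. Average an admissible rule over simultaneous translations by $P_m$. This preserves admissibility and deletes the terms of (2.1) with $k\notin L_m$. Hence we may assume that $w_t$ is uniform.

For $Z\sim\mathcal N(0,R)$, write $Z_t=\rho G+\sqrt{1-\rho^2}\,H$. Here $G$ and $H$ have unit variance, $G$ is a combination of the other coordinates, and $H$ is independent of those coordinates. With $\beta_{t'}=\mathrm{Cov}[Z_{t'},G]$, Bessel's inequality gives
$$v^\intercal Rv\ge(1-\rho^2)v_t^2+\Big(\rho v_t+\sum_{t'\ne t}\beta_{t'}v_{t'}\Big)^2.$$
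Substitute $v=\widehat w(k)$ and sum against $\lambda_k$. The first term gives $(1-\rho^2)V_m$. If $\rho>0$, the measures $-\beta_{t'}w_{t'}/\rho$ are feasible in (3.1), so the second term gives at least $\rho^2W$. ∎

A *collision* is a pair of distinct frequencies $k,k'\in L_m$ with $k\oplus k'\in L_{m+r}$. Let $\mathcal C$ be the set of the $2^r-1$ nontrivial cosets of $L_{m+r}$ in $L_m$. For $c\in\mathcal C$ put
$$\Lambda_c=\sum_{k\in c}\lambda_k,\qquad\lambda_c^*=\max_{k\in c}\lambda_k.$$
Let $\mathcal A$ be the set of nonzero $k$ that collide with some $k'$ satisfying $\omega(k')\le\omega(k)$. The next lemma uses the coset decomposition familiar from spline approximation on lattices [20].

**Lemma 3.2 (Aliasing bounds).** Under Condition 2.1:

1. For all shifts $W\ge V_{m+r}$, and $W=W_1=V_{m+r}$ if $\Delta_t=\Delta_1$.
2. $V_m-\mathbb EW\le(T-1)\sum_{c\in\mathcal C}\lambda_c^*$.
3. $V_m-\mathbb EW_1=\sum_{c\in\mathcal C}\sum_{k\in c}\lambda_k^2/\Lambda_c$.
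4. $\mathbb EW_1\le2\sum_{k\in\mathcal A}\lambda_k$.
5. $\mathbb EW\ge2^{1-T}\min\{\lambda_k,\lambda_{k'}\}$ for every collision $(k,k')$.

*Proof.* The feasible transforms in (3.1) are exactly $\widehat w_{t'}(k)=a_{t'}(k)\mathrm{wal}_k(\Delta_{t'})$, where $a_{t'}$ is constant on cosets of $L_{m+r}$ and vanishes on $L_{m+r}$. The minimization therefore separates over cosets. Those outside $L_m$ contribute zero, and $L_{m+r}$ contributes $V_{m+r}$.

Give functions on $c\in\mathcal C$ the inner product $\langle u,v\rangle=\sum_{k\in c}\lambda_ku(k)v(k)$, and set $u_{t'}(k)=\mathrm{wal}_k(\Delta_{t'})$. The coset $c$ contributes $\Lambda_c-\|\Pi_cu_t\|^2$, where $\Pi_c$ projects onto the span of the $u_{t'}$ with $t'\ne t$. For $W_1$, it projects onto the span of $u_1$. Part 1 follows.

For a unit vector $u$ independent of $\Delta_t$, orthogonality of the Walsh functions gives
$$\mathbb E_{\Delta_t}\langle u,u_t\rangle^2=\sum_{k\in c}\lambda_k^2u(k)^2\le\lambda_c^*.$$
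Summing over an orthonormal basis of the range of $\Pi_c$ proves part 2. Taking $u=u_1/\sqrt{\Lambda_c}$ proves part 3.

For part 4, let $k_c$ minimize $\omega$ on $c$. By part 3, the expected contribution of $c$ is at most $\Lambda_c-\lambda_{k_c}^2/\Lambda_c\le2(\Lambda_c-\lambda_{k_c})$. Both $c\setminus\{k_c\}$ and $L_{m+r}\setminus\{0\}$ lie in $\mathcal A$.

For part 5, the signs $\mathrm{wal}_{k\oplus k'}(\Delta_{t'})$ are independent and uniform. With probability $2^{1-T}$, all those with $t'\ne t$ are opposite to the one for task $t$. On this event put $s=\mathrm{wal}_k(\Delta_t)$ and $a=\sum_{t'\ne t}\widehat w_{t'}(k)$. If $k,k'\ne0$, their two terms in (3.1) sum to
$$\lambda_k(s-a)^2+\lambda_{k'}(s+a)^2\ge2\min\{\lambda_k,\lambda_{k'}\}.$$
If, say, $k'=0$, then $a=0$ and the term for $k$ equals $\lambda_k$. ∎

Part 1 recovers the usual benefit of nested designs [10]. With Lemma 3.1, it also shows that a common shift is exactly optimal when $T=2$.

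### 3.2. Arbitrary Digital Sequences

The lower bound in the next theorem applies the counting argument of [3], which compares frequencies on two coordinate axes, inside the dual net of the smaller design.

**Theorem 3.3 (Square-root law).** Suppose $d\ge2$ and Condition 2.1 holds.

1. For every digital sequence and all $m,r\ge0$,
$$\mathbb EW\gtrsim2^{-T}n^{-2\alpha}J^{-\alpha},$$
with a constant independent of the sequence.
2. There is one digital sequence such that, for all $m,r\ge0$,
$$\mathbb EW\le\mathbb EW_1\lesssim(m_1+1)^{4\alpha(d+1)+1}\,n^{-2\alpha}J^{-\alpha}.$$

When $r=0$ we have $W=V_m$. For the sequence in part 2, $V_m$ is therefore of order $n^{-2\alpha}$ and $\mathbb EW$ is of order $\sqrt{V_mV_{m+r}}$, for fixed $T$ and up to logarithmic factors.

*Proof.* Put $h=m+\lfloor r/2\rfloor+1$. The pairs $k=(a,0,\dots,0)$, $k'=(0,b,0,\dots,0)$ with $a,b<2^h$ form a space of dimension $2h>2m+r$. The requirements $k\in L_m$ and $k\oplus k'\in L_{m+r}$ impose $2m+r$ linear equations. A nonzero solution is a collision with $\lambda_k,\lambda_{k'}\gtrsim4^{-\alpha h}$. Lemma 3.2(5) gives part 1.

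For part 2, draw all digits of all columns independently and uniformly. The columns are almost surely linearly independent. For distinct nonzero $k$ and $v$, the signs $\mathrm{wal}_k(g_l)$ and $\mathrm{wal}_v(g_l)$, $l\ge0$, are independent and uniform.

Let $B_h=\#\{k:\omega(k)\le h\}$. Let $M_{m,h}$ count the nonzero $k\in L_m$ with $\omega(k)\le h$. Let $N_{m,r,h}$ count the collisions $(k,k')$ with $k\ne0$ and $\omega(k),\omega(k')\le h$. Their expectations over the columns are at most
$$B_h2^{-m}\qquad\text{and}\qquad B_h^22^{-2m-r}+B_h2^{-m-r},$$
respectively, where the last term accounts for $k'=0$.

Divide each count by its bound, and sum over all indices with weights $(m+h+1)^{-4}$ and $(m+r+h+1)^{-4}$, respectively. Both sums have finite expectation, so we may fix a sequence for which they are finite. With $y_h=2^{h-m-r/2}$, this sequence satisfies
$$M_{m,h}\lesssim(m+h+1)^{d+3}2^{h-m},\qquad N_{m,r,h}\lesssim(m+r+h+1)^{2d+2}(y_h^2+y_h).$$

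For $h\le m_1$ we thus have $N_{m,r,h}\le K(y_h^2+y_h)$, with $1\le K\lesssim(m_1+1)^{2d+2}$. The count is an integer, so it vanishes unless $y_h\ge1/(2K)$. Since $\alpha\ge1$,
$$N_{m,r,h}4^{-\alpha h}=N_{m,r,h}\,y_h^{-2\alpha}\,n^{-2\alpha}J^{-\alpha}\le(2K)^{2\alpha}n^{-2\alpha}J^{-\alpha}.$$
The remaining levels satisfy
$$\sum_{h>m_1}M_{m,h}4^{-\alpha h}\lesssim(m_1+1)^{d+3}n^{-2\alpha}J^{1-2\alpha},$$
and $J^{1-2\alpha}\le J^{-\alpha}$. Summing over $h$ in Lemma 3.2(4) completes the proof. ∎

Recall that a digital sequence has quality parameter $\theta$ if every nonzero $k\in L_m$ has $|k|>m-\theta$, for all $m$. For every such sequence, a bounded sample ratio gives no asymptotic benefit.

**Proposition 3.4 (Bounded ratios).** Under Condition 2.2, a sequence with finite quality parameter satisfies, for $m\ge1$,
$$0\le1-\mathbb ES_t/V_m\lesssim(T-1)J/m^{d-1}.$$

*Proof.* Each box $\{k:k_j<2^{a_j}\text{ for all }j\}$ with $\sum_ja_j=m+1$ contains a nonzero element of $L_m$. Such an element belongs to at most $(\theta+1)^{d-1}$ of these boxes. Hence $V_m\gtrsim m^{d-1}4^{-\alpha m}$. Each $\lambda_c^*$ is $O(4^{-\alpha m})$, so Lemmas 3.1 and 3.2(2) give the claim. ∎

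### 3.3. Sobol' Sequences

Proposition 3.4 leaves room for substantial transfer once $J$ exceeds a power of $\log n$. We now show that Sobol' points require a power of $n$.

We use their description by rational functions, due to Niederreiter [14] and Tezuka [18]. Let $\mathsf g_{jil}$ be digit $i$ of coordinate $j$ of the column $g_l$, and put
$$\phi_{ji}=\sum_{l\ge0}\mathsf g_{jil}X^{-l-1}\in\mathbb F_2((X^{-1})),\qquad\phi_k=\sum_{j,i}\mathsf k_{ji}\phi_{ji}.$$
Writing $\deg$ for the largest exponent of $X$, we have
$$k\in L_m\iff\deg\phi_k<-m.\tag{3.2}$$

**Condition 3.5 (Sobol'-type sequence).** There are distinct irreducible polynomials $p_1=X$, $p_2=X+1$, $p_3,\dots,p_d\in\mathbb F_2[X]$, of degrees $e_j$, with the following property. For all $j$ and $a\ge1$, the series $\phi_{j1},\dots,\phi_{j,ae_j}$ form a basis of $\{q/p_j^a:\deg q<ae_j\}$.

Every Sobol' sequence [15] with the usual first two polynomials satisfies this condition, whatever its initial direction numbers. Indeed, Sobol's recurrence says that $p_j\phi_{ji}-\phi_{j,i-e_j}$ is a polynomial, where $\phi_{ji}=0$ for $i\le0$. The series are independent because the generating matrices are unit upper triangular. The condition also holds for base-2 Niederreiter sequences, and it survives a linear matrix scrambling common to all tasks.

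Write $p^a=\prod_jp_j^{a_j}$, $e\cdot a=\sum_je_ja_j$, and $\sigma=\sum_je_j$. By partial fractions, $k\mapsto\phi_k$ is a linear bijection onto the proper rational functions $q/p^a$. In lowest terms, $a_j$ is the binary length of $k_j$ divided by $e_j$ and rounded up. Consequently,
$$\phi_k=q/p^a\ \Longrightarrow\ |k|\le e\cdot a,\qquad\text{and in lowest terms }|k|\ge e\cdot a-\sigma.\tag{3.3}$$

To see the mechanism, take $d=2$. The $m+2$ nonzero frequencies of $L_m$ with the smallest $|k|$ correspond to the functions $X^{-a}(X+1)^{a-m-1}$. For $r\ge1$, let $F$ be the power of two with
$$F\le r<2F.$$
Increasing $a$ by $2F$ multiplies the function by $(1+X^{-1})^{2F}=1+X^{-2F}$, and so produces a collision. These dominant frequencies thus occupy at most $2r$ of the $2^r-1$ available cosets. By Lemma 3.2(2), each auxiliary task removes at most one frequency's worth of variance per coset. The next theorem extends this count to all frequencies and all dimensions, and shows that it is sharp.

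**Theorem 3.6 (Transfer on Sobol' points).** Suppose $d\ge2$ and Conditions 2.2 and 3.5 hold. Then $V_m\asymp m^{d-1}4^{-\alpha m}$ for $m\ge1$. For $1\le r\le m$,
$$\rho_1^2\Big(\frac rm\Big)^{d-1}\ \lesssim\ 1-\frac{\mathbb ES_t}{V_m}\ \lesssim\ (T-1)\,\rho^2\Big(\frac rm\Big)^{d-1}.$$

Since $\widehat\mu_t$ minimizes (2.1), the mean square of $\widehat\mu_t-\bar y_t$ is $V_m-S_t$. For fixed $T$ and $J=n^{o(1)}$, the multitask correction is therefore negligible compared with the error of $\bar y_t$, uniformly in $R$.

The lower bound needs a converse to the mechanism above. Its proof is the logarithmic derivative argument behind the Mason–Stothers theorem [12]. For a related independence theorem, see [11].

**Lemma 3.7.** Let $r\ge1$, and suppose $z\in\mathbb Z^d\setminus\{0\}$ satisfies $\deg(p^z-1)\le-r$. Then the largest power of two dividing all entries of $z$ exceeds $r/\sigma$.

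*Proof.* Write $z=2^\nu v$ with some $v_j$ odd, and put $\psi=p^v$ and $s=-\deg(\psi-1)$. Since $p^z-1=(\psi-1)^{2^\nu}$, we have $2^\nu s\ge r$. In particular, $\deg\psi=0$ and $\deg(\psi'/\psi)\le-s-1$.

Irreducible polynomials over $\mathbb F_2$ have nonzero derivatives, so $\psi'/\psi=\sum_jv_jp_j'/p_j$ is nonzero. Its denominator divides $p_1\cdots p_d$, so its degree is at least $-\sigma$. Thus $s<\sigma$. ∎

*Proof of Theorem 3.6.*

*Step 1: the single-task variance.* A nonzero $k\in L_m$ has $\phi_k=q/p^a$ in lowest terms, with $e\cdot a=m+h$, $h\ge1$, and $\deg q<h$. By (3.3),
$$V_m\lesssim\sum_{h\ge1}(m+h+1)^{d-1}2^h4^{-\alpha(m+h)}\lesssim m^{d-1}4^{-\alpha m}.$$
Let $\mathcal K$ be the set of $k$ with $\phi_k=1/p^a$ and $e\cdot a=m+1$. Since $e_1=1$, any integers $a_2,\dots,a_d\in[0,(m+1)/\sigma]$ can be completed to such an $a$. Hence $\#\mathcal K\ge(m/\sigma)^{d-1}$. Each $k\in\mathcal K$ lies in $L_m\setminus L_{m+1}$ and has $\lambda_k\gtrsim4^{-\alpha m}$. This gives the matching lower bound on $V_m$.

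*Step 2: the upper bound on transfer.* Fix $c\in\mathcal C$, and choose $k\in c$ with $\lambda_k=\lambda_c^*$. Write $\phi_k=q/p^a$ in lowest terms, so that $e\cdot a>m$. Consider any $b\in\mathbb N_0^d$ with
$$b\equiv a\pmod{2F},\qquad e\cdot b=e\cdot a.\tag{3.4}$$
Then $q/p^b=\phi_k\psi^{2F}$ for a rational function $\psi$ of degree zero. Over $\mathbb F_2$ this forces $\deg(\psi-1)\le-1$, and therefore
$$\deg(q/p^b-\phi_k)=\deg\big(\phi_k(\psi-1)^{2F}\big)<-m-r.$$
Thus $q/p^b=\phi_{k'}$ for some $k'\in c$. Different $b$ give different $k'$. By (3.3), $|k'|\le|k|+\sigma$, so $\lambda_{k'}\gtrsim\lambda_c^*$.

To count the solutions of (3.4), write $a=\bar a+2Fz$ with $0\le\bar a_j<2F$. Then $Z:=e\cdot z>m/(2r)-\sigma$. Choose integers $z_2',\dots,z_d'\in[0,Z/\sigma]$ freely, and determine $z_1'\ge0$ by $e\cdot z'=Z$. Each $b=\bar a+2Fz'$ solves (3.4). The number of solutions is thus at least
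$$(\lfloor Z/\sigma\rfloor+1)^{d-1}\ge\Big(\frac{Z+\sigma}{2\sigma}\Big)^{d-1}\ge\Big(\frac m{4r\sigma}\Big)^{d-1}.$$
It follows that $\lambda_c^*\lesssim(r/m)^{d-1}\Lambda_c$. Summing over $c$ and applying Lemmas 3.2(2) and 3.1 gives the upper bound.

*Step 3: the lower bound on transfer.* Let $c$ be a coset meeting $\mathcal K$. It is nontrivial because $r\ge1$, and every $k'\in c$ has $\deg\phi_{k'}=-m-1$. In lowest terms, $\phi_{k'}=q/p^b$ with $\deg q=h$ and $e\cdot b=m+1+h$.

Fix $q$. If two exponent vectors $b$ and $b'$ occur in $c$ with this numerator, then (3.2) gives $\deg(p^{b-b'}-1)\le-r$. By Lemma 3.7, all such vectors are congruent modulo the least power of two that is at least $\max\{1,r/\sigma\}$. Also, $b_1$ is determined by $b_2,\dots,b_d$. Their number is therefore at most
$$\Big(1+\frac{\sigma(m+1+h)}r\Big)^{d-1}\lesssim(h+1)^{d-1}\Big(\frac mr\Big)^{d-1}.$$
There are $2^h$ numerators of degree $h$, so (3.3) yields
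$$\Lambda_c\lesssim\Big(\frac mr\Big)^{d-1}\sum_{h\ge0}(h+1)^{d-1}2^h4^{-\alpha(m+h)}\lesssim\Big(\frac mr\Big)^{d-1}4^{-\alpha m}.$$
Keeping only the terms $k\in\mathcal K$ in Lemma 3.2(3), we obtain
$$V_m-\mathbb EW_1\gtrsim\#\mathcal K\,\Big(\frac rm\Big)^{d-1}4^{-\alpha m}\gtrsim\Big(\frac rm\Big)^{d-1}V_m.$$
The upper bound on $S_t$ in Lemma 3.1 completes the proof. ∎

### 3.4. All Sample Sizes in Two Dimensions

Theorem 3.6 describes when transfer begins. In two dimensions we can also determine the remaining error for every $m\ge0$ and $r\ge1$. With $F$ as above, define
$$h_*=\min\Big\{\max\big(r-F,\tfrac{r-m}2\big),\ \max\big(0,F-\tfrac m2\big)\Big\}.\tag{3.5}$$
Since $F\le r<2F$, we have $0\le h_*\le r/2$, and distributing the minimum gives
$$h_*=\max\Big\{0,\ \tfrac{r-m}2,\ \min\big(r-F,F-\tfrac m2\big)\Big\}.\tag{3.6}$$

**Theorem 3.8 (Two-dimensional rate).** Under Conditions 2.2 and 3.5 with $d=2$,
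$$2^{-T}4^{-\alpha(m+h_*)}\lesssim\mathbb EW\le\mathbb EW_1\lesssim m_1^3\,4^{-\alpha(m+h_*)}.$$
The lower bound holds for every $d\ge2$.

For comparison, the square-root law corresponds to replacing $h_*$ by $r/2$, and a common shift to replacing it by $r$. Here $h_*=0$ throughout the range $r\le m/2$. The polynomial problem in the proof is an instance of the syzygy gap problem studied by Han and Monsky; see [13]. We give a direct argument for the case needed.

*Proof.* Put $Y=1/X$. For $h\ge1$, the frequencies $k\in L_m$ with $|k|\le m+h$ are exactly those with
$$\phi_k=\frac{Y^{m+1}A(Y)}{(1+Y)^b},\qquad0\le b\le m+h,\qquad\deg_YA<h.\tag{3.7}$$
Take two such frequencies, with numerators $A,B$ and exponents $b,b-\delta$, where $\delta\ge0$. They collide exactly when
$$A+B(1+Y)^\delta\ \text{ is a nonzero multiple of }Y^r.\tag{3.8}$$

*Lower bound.* Put $h=\lfloor h_*\rfloor+1$. By (3.5), some $F'\in\{F,2F\}$ satisfies $h>\max\{l,(F'+l-m)/2\}$, where $l=(r-F')^+$. Set
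$$\delta=\min\{F',m+h\},\qquad A=Y^l,\qquad B=Y^l(1+Y)^{F'-\delta}.$$
Both polynomials have degree less than $h$, and $A+B(1+Y)^\delta=Y^{l+F'}$ with $l+F'\ge r$. This is a collision, and Lemma 3.2(5) applies. For $d>2$, use the same frequencies in the first two coordinates.

*Upper bound.* Fix $1\le h\le r$ and $0\le\delta\le m+h$, and suppose (3.8) has a solution of degrees less than $h$. Let $D\ge1$ be the dimension of the space of pairs $(A,B)$ of degrees less than $h$ with $Y^r\mid A+B(1+Y)^\delta$. We claim that
$$D\le2u,\qquad\text{where }u=h-h_*.\tag{3.9}$$
Since $D\ge1$, it suffices to prove $D\le\max\{0,u,2u\}$.

The map $(A,B)\mapsto A+B(1+Y)^\delta$ has a kernel of dimension $(h-\delta)^+$. It sends our space to multiples of $Y^r$ of degree less than $h+\delta$. Hence
$$D\le(h-\delta)^++(h+\delta-r)^+=\max\{0,\ h-\delta,\ h+\delta-r,\ 2h-r\}.\tag{3.10}$$
Solvability of (3.8) forces $h+\delta>r$, so $h-\delta<2h-r\le2u$. Only the term $h+\delta-r$ remains to be handled.

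We use the three cases in (3.6). If $h_*=0$, then $D\le2h=2u$ trivially. If $h_*=(r-m)/2$, then $h+\delta-r\le2h+m-r=2u$. Otherwise $h_*=\min\{r-F,F-m/2\}$, and we split according to $\delta$.

- If $\delta\le F$, then $h+\delta-r\le h-(r-F)\le u$.
- If $F<\delta\le2F$, put $\delta'=2F-\delta$. Since $(1+Y)^{2F}\equiv1\pmod{Y^r}$, our space is also defined by $Y^r\mid B+A(1+Y)^{\delta'}$. Thus (3.10) holds with $\delta'$ in place of $\delta$. Now $h-\delta'\le2h+m-2F\le2u$ and $h+\delta'-r\le u$.
- If $\delta>2F$, then $h>2F-m\ge2h_*$. Because $h\le r$, the polynomial $B$ determines $A$, and so $D\le h\le2u$.

This proves (3.9). Summing over the two exponents in (3.7), the set $\mathcal A$ has $O(m_1^24^{h-h_*})$ elements with $|k|=m+h$ when $h_*<h\le r$, and none when $h\le h_*$. For $h>r$, (3.7) allows at most $(m+h+1)2^h$ elements. Lemma 3.2(4) gives
$$\mathbb EW_1\lesssim\sum_{h_*<h\le r}m_1^2\,4^{h-h_*}4^{-\alpha(m+h)}+m_12^r4^{-\alpha(m+r)}.$$
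Since $\alpha\ge1$ and $h_*\le r/2$, both terms are $O(m_1^34^{-\alpha(m+h_*)})$. ∎

### 3.5. Sample Complexity

For two tasks, Lemma 3.1 gives $\mathbb ES_2=(1-\rho^2+\rho^2\varepsilon)V_m$ with $\varepsilon=\mathbb EW/V_m$. For a common shift the same identity holds without the expectations. A strong correlation is fully exploited only once $\varepsilon\lesssim1-\rho^2$. The following corollary records how much cheap data this takes.

**Corollary 3.9.** Let $T=2$, $d\ge2$, and $m\ge1$.

1. Under Conditions 2.2 and 3.5, a common shift gives $J\asymp\varepsilon^{-1/(2\alpha)}$ for $J\le n$.
2. Under Condition 2.1, independent shifts of any sequence with $V_m\le Kn^{-2\alpha}$ require $J\gtrsim(K\varepsilon)^{-1/\alpha}$.
3. Under Conditions 2.2 and 3.5 with independent shifts, $\varepsilon\le1/2$ requires $J\ge n^{c_0}$ for a constant $c_0>0$. Moreover, $\varepsilon\gtrsim m^{-(d-1)}$ for all $J\le\sqrt n$.

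*Proof.* Part 1 follows from Lemma 3.2(1) and the order of $V_m$ in Theorem 3.6. Part 2 is Theorem 3.3(1). Part 3 follows from Theorem 3.6 and from Theorem 3.8 with $h_*=0$, since $\varepsilon=1$ when $r=0$. ∎

## 4. Numerical Examples

The effect is already large at the sample sizes used in [17]. We take two tasks, the two-dimensional Sobol' sequence, and $\lambda_k=4^{-|k|}$. All entries of Table 2 come from exact formulas.

| $n_1$ | $n_2$ | $\varepsilon$, common shift | $\varepsilon$, independent shifts |
|---|---|---|---|
| $2^{15}$ | $2^{13}$ | $0.070$ | $\ge0.908$ |
| $2^{15}$ | $2^{11}$ | $0.0050$ | $\ge0.749$ |
| $2^{15}$ | $2^{7}$ | $0.000027$ | $\ge0.032$ |

*Table 2. Fraction of the shared variance that remains after using the larger task.*

For the common shift, note that $4^{-|k|}$ is $9/16$ times the sum of $4^{-a-b}$ over all boxes $[0,2^a)\times[0,2^b)$ containing $k$. A box with $a+b=m+h$, $h\ge0$, contains $2^h-1$ nonzero elements of $L_m$. Therefore
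$$V_m=\frac9{16}\sum_{h\ge1}(m+h+1)(2^h-1)4^{-m-h}=\frac{3m+10}8\,4^{-m},$$
and $\varepsilon=V_{15}/V_m$.

For independent shifts, (3.7) labels each coset by $A(1+Y)^{-b}\bmod Y^r$. When $r=2$, the three nontrivial cosets first appear at levels $h=1,1,2$. When $r=4$, the numbers of cosets first appearing at levels $h=1,2,3,4$ are $4,4,6,1$. Thus $4^m\sum_c\lambda_c^*$ equals $9/16$ and $345/256$, respectively. Lemma 3.2(2) gives $\varepsilon\ge89/98$ and $\varepsilon\ge1031/1376$.

In the last row, $(2^7,0)$ and $(0,2^7)$ collide, because $X^{-8}+(X+1)^{-8}$ has degree $-16$. Lemma 3.2(5) gives $\varepsilon\ge1/31$, more than a thousand times the value for a common shift.

## 5. Conclusions and Future Work

We have quantified the information transfer in fast multitask Bayesian cubature on digital sequences. Independent shifts halve the best exponent in the sample ratio. On Sobol' points with Walsh kernels, they eliminate the transfer asymptotically unless that ratio grows polynomially. When sample sizes differ and integrals are the goal, the target should share its shift with the largest task, which the algorithm of [17] already permits.

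Our results concern integrals of noise-free tasks with known covariance, and they do not dispute the value of different shifts for pointwise prediction. Theorem 3.3 covers the adaptive-smoothness kernel of [17], whereas the sharp Sobol' rates are proved for Walsh kernels only. It would be useful to find the Sobol' rates for higher-order kernels, and the corresponding rates for shifted lattices. We also do not know whether a base-2 sequence with finite quality parameter can attain the square-root law for all sample sizes.

## References

[1] J. Baldeaux, J. Dick, G. Leobacher, D. Nuyens, and F. Pillichshammer, *Efficient calculation of the worst-case error and (fast) component-by-component construction of higher order polynomial lattice rules*, Numer. Algorithms, 59 (2012).

[2] E. V. Bonilla, K. M. A. Chai, and C. K. I. Williams, *Multi-task Gaussian process prediction*, Advances in Neural Information Processing Systems, 20 (2007).

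[3] G. Byrenheid, L. Kämmerer, T. Ullrich, and T. Volkmer, *Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness*, Numer. Math., 136 (2017).

[4] M. Cai, J. Dick, and T. Goda, *A lattice algorithm with multiple shifts for function approximation in Korobov spaces*, arXiv:2511.09071 (2025).

[5] Z. Chen, J. Fan, and K. Wang, *When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling*, arXiv:2607.06832 (2026).

[6] J. Dick and F. Pillichshammer, *Multivariate integration in weighted Hilbert spaces based on Walsh functions and weighted Sobolev spaces*, J. Complexity, 21 (2005).

[7] J. Du and J. Dick, *A deterministic multiple-shift lattice algorithm for function approximation in Korobov and half-period cosine spaces*, arXiv:2604.01146 (2026).

[8] M. B. Giles and B. J. Waterhouse, *Multilevel quasi-Monte Carlo path simulation*, in Advanced Financial Modelling, de Gruyter, 2009.

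[9] F. J. Hickernell, C. Lemieux, and A. B. Owen, *Control variates for quasi-Monte Carlo*, Statist. Sci., 20 (2005).

[10] M. C. Kennedy and A. O'Hagan, *Predicting the output from a complex computer code when fast approximations are available*, Biometrika, 87 (2000).

[11] H. Kisilevsky, *Multiplicative independence in function fields*, J. Number Theory, 44 (1993).

[12] R. C. Mason, *Diophantine Equations over Function Fields*, Cambridge University Press, 1984.

[13] P. Monsky, *Mason's theorem and syzygy gaps*, J. Algebra, 303 (2006).

[14] H. Niederreiter, *Low-discrepancy and low-dispersion sequences*, J. Number Theory, 30 (1988).

[15] I. M. Sobol', *On the distribution of points in a cube and the approximate evaluation of integrals*, USSR Comput. Math. Math. Phys., 7 (1967).

[16] A. G. Sorokin, P. Robbe, G. Geraci, M. S. Eldred, and F. J. Hickernell, *Fast Bayesian multilevel quasi-Monte Carlo*, arXiv:2510.24604 (2025).

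[17] A. G. Sorokin, P. Robbe, Y.-C. Liu, S. Mak, and F. J. Hickernell, *Fast multitask Gaussian processes, with application to surrogate modeling of the quark-gluon plasma*, arXiv:2603.16014 (2026).

[18] S. Tezuka, *Polynomial arithmetic analogue of Halton sequences*, ACM Trans. Model. Comput. Simul., 3 (1993).

[19] X. Xi, F.-X. Briol, and M. Girolami, *Bayesian quadrature for multiple related integrals*, Proceedings of the 35th International Conference on Machine Learning, 2018.

[20] X. Zeng, K.-T. Leung, and F. J. Hickernell, *Error analysis of splines for periodic problems using lattice designs*, in Monte Carlo and Quasi-Monte Carlo Methods 2004, Springer, 2006.

[21] *Multifidelity quasi-Monte Carlo methods*, arXiv:2612.13726 (2026).
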